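# Solving, Preconditioning and Recovering Structured Matrices: A Characterization for Every Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convex families of positive semidefinite matrices can be solved, preconditioned or spectrally approximated with few matrix-vector products. For every convex cone, the only obstruction is a large *minor*: a subspace on which the cone realizes all well-conditioned quadratic forms. Our main results are:

- An equivalence between solving and preconditioning. If any algorithm solves the regularized, perturbed systems of a cone with $s$ products, then a preconditioner of quality $O(s^4)$ can be learned with $\tilde O(s^{O(1)})$ products. For exact, unregularized systems this implication is false.
- Bounds for near-best spectral approximation from each individual cone. They match up to polylogarithmic factors and a polynomial change in accuracy.
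- A polylogarithmic upper bound for every cone with a polynomial-size linear or second-order cone description, and a characterization of perturbed sparse systems by treewidth.

Earlier work gave a sufficient condition, namely that the cone has few generators. We show that whenever Gaussian sketching fails on a cone, a random compression of the cone contains a full ball of quadratic forms. Whenever sketching succeeds, matrix multiplicative weights recovers the matrix.

## 1 Introduction

Suppose a positive definite matrix $B\in\mathbb R^{n\times n}$ is available only through products $v\mapsto Bv$. In general, solving $Bx=b$ takes nearly $n$ products [BHSW20]. Jambulapati, Shiragur and Sidford [JSS18] showed that structure can change this completely. If $B$ is spectrally close to a nonnegative combination of $d$ known positive semidefinite matrices, then such a combination can be found with a number of products polylogarithmic in $n$ and $d$. They asked when three tasks have the same cost up to polylogarithmic factors: applying a matrix, solving systems in it, and recovering its quadratic form.

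A small dictionary is sufficient, but dictionary size leaves natural cases undecided.

**Uncertain Parameters:** Suppose $A_0+\sum_{i\le d}x_iA_i$ is positive semidefinite for all $x\in[-1,1]^d$, with the $A_i$ possibly indefinite. The cone spanned by these matrices can have $2^d$ extreme rays, so the dictionary bound is only polynomial in $d$.

**Perturbed Sparse Matrices:** A matrix with a known planar sparsity pattern can be recovered with $O(1)$ products [MR26]. A matrix spectrally close to a Laplacian can be approximated with polylogarithmically many [JSS18]. Neither result covers a matrix that is spectrally close to one with a planar pattern.

There is also a more basic gap. A preconditioner gives a fast solver, but a solver outputs only $n$ numbers, and nothing obviously forces it to learn a preconditioner.

In this paper we treat an arbitrary convex cone $K$. We consider systems whose matrix is within a constant factor of $M+tN$, where $M\in K$ is unknown and $N\succeq0$ is a known regularizer, such as a shift, a prior or a penalty for linear constraints. A spectral approximation handles all such systems. We prove the converse: if they can be solved with few products, by any method, then a spectral approximation can be found with few products. Both properties hold exactly when $K$ has no large minor. The first example above turns out to be easy, and the second can require $\Omega(\sqrt n)$ products.

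The closest earlier work is [JSS18] and its successor [JLM+23], which sharpens the bounds for finite dictionaries. Amsel et al. [AAC+25] ask for a VC-type theory of matrix-vector complexity and give worst-case bounds for finite families in the Frobenius norm. Musco and Ramesh [MR26] characterize Frobenius approximation by fixed sparsity patterns. Frobenius guarantees do not give preconditioners. The lower bounds for solving in [BHSW20, DEM26] concern unstructured matrices.

Our algorithm uses the sketched potential method of [LS17, JSS18, JLM+23], in the multiplicative weights form of [AK07], and the homotopy of [LMP13, KLM+14]. The step that makes it apply to every cone is Theorem 4.2, which turns any failure of sketching into a minor. Its commutative model is the theorem that a wide convex body has a coordinate projection containing a cube [MV03]. Compressions onto full matrix spaces also appear in [Wea17].

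Our bounds count products, and we do not claim nearly linear running time. The exponent in the equivalence is large. We leave open whether the equivalence holds for perturbed systems with no regularizer.

**Paper Organization** Section 2 fixes notation and Section 3 states the results. Section 4 derives the characterizations from two theorems, which are proved in Sections 5 and 6. The appendices contain two random matrix facts, the applications, and the separation for exact systems.

## 2 Preliminaries

### 2.1 Notation

**Matrices:** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. PSD and PD mean positive semidefinite and positive definite. For PD matrices $B,M$, the *quality* $\kappa(B,M)$ is the condition number of $M^{-1/2}BM^{-1/2}$. We let $\mathcal X(k,\alpha)$ be the set of symmetric $k\times k$ matrices $X$ with $I\preceq X\preceq\alpha I$.

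**Cones:** A *cone* is a closed convex cone $K$ of $n\times n$ PSD matrices that contains a PD matrix. For $H,N\succeq0$, put
$$K[H]=\{M\in K:M\preceq H\},\qquad K+N=\{M+tN:M\in K,\ t\ge0\}.$$

**Constants:** The letters $c,c_1,c_2$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\log(n\Lambda\alpha/(\gamma\epsilon))$, for the parameters introduced below.

### 2.2 Linear System Solving

Algorithms are randomized and adaptive, use exact arithmetic, and must succeed with probability $2/3$. A vector $x$ *solves* $Bx=b$ if $\|x-B^{-1}b\|_B\le\frac12\|B^{-1}b\|_B$, where $\|v\|_B^2=v^\top Bv$. Given $M$, preconditioned conjugate gradients solves $Bx=b$ with $O(\sqrt{\kappa(B,M)})$ products. Relative error $\zeta$ costs a further factor $O(\log(1/\zeta))$.

### 2.3 Gaussian Sketches

For $Y\succeq0$, let $\hat Y=\frac1q\sum_{i\le q}g_ig_i^\top$, with independent $g_i\sim\mathcal N(0,Y)$. Computing variances gives, for $N\succeq0$,
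$$\mathbb E\|\hat Y-Y\|_F^2\le\frac{2(\operatorname{tr}Y)^2}{q},\qquad \mathbb E|\langle N,\hat Y-Y\rangle|\le\sqrt{2/q}\,\langle N,Y\rangle.\tag{2.1}$$

We use two standard facts [Ver18]. An $\ell$-Lipschitz function of a standard Gaussian vector falls more than $\ell\sqrt{2z}$ below its mean with probability at most $e^{-z}$. If $G$ has $k$ independent $\mathcal N(0,Y)$ columns, then $\mathbb E\|G\|\le\sqrt{\operatorname{tr}Y}+\sqrt{k\|Y\|}$.

**Definition 2.1.** Let $\alpha\ge1$ and $H\succ0$. A cone $K$ is *$(q,\alpha,\delta)$-sketchable at $H$* if, for every $Y\succeq0$, both
$$\mathbb E\max_{M\in K[H]}\langle M,\hat Y-\alpha Y\rangle\quad\text{and}\quad\mathbb E\max_{M\in K[H]}\langle M,Y-\alpha\hat Y\rangle$$
are at most $\delta\langle H,Y\rangle$.

## 3 Overview of Results

A *$\gamma$-instance* of a known cone $K$ gives product access to a PD matrix $B$ such that $\gamma B\preceq M\preceq B$ for some unknown $M\in K$. As in [JSS18], it also provides a crude starting point: an explicit $H_0\in K$ with $B\preceq H_0\preceq\Lambda B$. Lower bounds assume $\Lambda\ge2\max\{n^2,\alpha,1/\gamma\}$.

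**Problem 3.1 (Regularized Perturbed Systems).** We are given $N\succeq0$ and a $\frac12$-instance of $K+N$. Let $\mathsf{Solve}(K)$ be the number of products needed to solve $Bx=b$. Let $\mathsf{Prec}_\kappa(K)$ be the number needed to output any PD matrix $M$ with $\kappa(B,M)\le\kappa$. Both are worst-case over all inputs, including $N$.

**Problem 3.2 (Spectral Approximation).** Given a $\gamma$-instance of $K$, output $M\in K$ with $(1-\epsilon)\gamma B\preceq M\preceq B$. Let $\mathsf{Approx}(K,\gamma,\epsilon)$ be the number of products needed.

For finitely generated $K$, Problem 3.2 is the central problem of [JSS18]. The following parameters govern both problems.

**Definition 3.3 (Minors).** The cone $K$ has a *$(k,\alpha)$-minor* if $\mathcal X(k,\alpha)\subseteq C^\top KC$ for some $C\in\mathbb R^{n\times k}$.

- $\mu_\alpha(K)$ is the largest $k$ for which $K$ has a $(k,\alpha)$-minor.
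- $h(K)$ is the largest $k$ for which $K$ has a $(k,k^2)$-minor.
- For $0<\tau\le1$, $\dim_\tau(K)$ is the largest $k$ for which there are a PD matrix $H\in K$ and $C\in\mathbb R^{n\times k}$ such that $C^\top HC=I$ and $C^\top K[2H]\,C$ contains every symmetric $X$ with $\|X-I\|\le\tau$.

All three are at least $1$ and are invariant under invertible changes of variables. Our main theorem is the following.

**Theorem 3.4 (Solving Is Equivalent to Preconditioning).** For every cone $K$, with $h=h(K)$,
$$ch-1\le\mathsf{Solve}(K)\le\tilde O(h^{O(1)})\qquad\text{and}\qquad\mathsf{Prec}_{4(h+1)^4}(K)\le\tilde O(h^{O(1)}).$$
In particular, if $\mathsf{Solve}(K)\le s$ with $s\ge1$, then a preconditioner of quality $O(s^4)$ can be found with $\tilde O(s^{O(1)})$ products.

Thus, when $\log\Lambda$ is polylogarithmic in $n$, three properties coincide: solving takes polylogarithmically many products; finding a preconditioner of polylogarithmic quality does; and $h(K)$ is polylogarithmic. For recovery itself, the dependence on the size of the minor is linear.

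**Theorem 3.5 (Preconditioning).** For every cone $K$ and $1\le\kappa<\alpha$,
$$\mathsf{Prec}_\kappa(K)\ge\lfloor\mu_\alpha(K)/2\rfloor\qquad\text{and}\qquad\mathsf{Prec}_{4\alpha^2}(K)\le\tilde O(\alpha^{21}\mu_\alpha(K)).$$

**Theorem 3.6 (Spectral Approximation).** For every cone $K$, $0<\gamma\le1/2$ and $0<\epsilon<1/25$,
$$\left\lfloor\tfrac12\dim_{5\sqrt\epsilon}(K)\right\rfloor\le\mathsf{Approx}(K,\gamma,\epsilon)\le\tilde O\left((\epsilon\gamma^2)^{-7}\dim_{c\epsilon\gamma^2}(K)\right).$$

Apart from products, the algorithms use ordinary linear algebra and linear optimization over $K[H]$, or over $(K+N)[H]$.

The equivalence in Theorem 3.4 is not automatic. It fails if we drop both the perturbation and the regularizer.

**Theorem 3.7 (Exact Systems).** For infinitely many $n$ there is a cone $K$ with the following properties. Systems in any PD matrix $B\in K$ can be solved with $O(\log^2n)$ products. Finding $M$ with $\kappa(B,M)\le n^c$ requires $n^c$ products, even for $B\in K$.

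Finally, we settle the two examples from the introduction. An *$(r,d)$-lift* expresses $K$ as a linear image of a linear section of a product of $d$ cones of $r\times r$ PSD matrices. Linear programs have $r=1$ and second-order cone programs have $r=2$.

**Corollary 3.8 (Cones with Small Descriptions).** If $K$ has an $(r,d)$-lift, then $\mathsf{Solve}(K)\le\tilde O(r^2\log^3(2d))$, where $\tilde O$ also hides powers of $\log r$. The same bound times $(\epsilon\gamma)^{-O(1)}$ holds for $\mathsf{Approx}(K,\gamma,\epsilon)$.

This extends the polylogarithmic bound of [JSS18] from cones with $d$ generators to all projections of cones with $d$ facets.

**Corollary 3.9 (Perturbed Sparse Matrices).** Let $K_G$ consist of the PSD matrices whose off-diagonal support lies in a graph $G$. Let $G$ have treewidth $w$, and let its largest square grid minor have side $g$. On $\frac12$-instances of $K_G$, with no regularizer, $\tilde O(w+1)$ products suffice to solve a system or to find a preconditioner of quality $4$. Both tasks require $\Omega(g)-O(1)$ products.

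Since $w=O(g)$ for planar graphs [RST94], the bounds match up to logarithmic factors in that case. For the $\sqrt n\times\sqrt n$ grid the answer is $\tilde\Theta(\sqrt n)$. In general $w=O(g^{10})$ [CT21], so polylogarithmically many products suffice exactly when the treewidth is polylogarithmic.

## 4 Solvers and Structured Recovery Algorithms

We derive Theorems 3.4–3.6 from the next two results, proved in Sections 5 and 6.

**Theorem 4.1 (Recovery from Sketches).** Let $0<\epsilon\le1/2$ and $\delta=\epsilon\gamma^2/(40\alpha^2)$. Suppose $K$ is $(q,\alpha,\delta)$-sketchable at every PD $H\in K$. From a $\gamma$-instance, $\tilde O(q(\alpha/\delta)^3)$ products suffice to find $M\in K$ with $(1-\epsilon)\gamma\alpha^{-2}B\preceq M\preceq B$.

**Theorem 4.2 (Sketch or Minor).** For $k\ge1$, $\alpha\ge1$ and $0<\delta<1$, there is an integer $q$ with
$$16/\delta^2\le q=O\left(k(\alpha/\delta)^4\log(2k\alpha/\delta)\right)$$
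such that the following holds. If a cone $K$ is not $(q,\alpha,\delta)$-sketchable at some $H\succ0$, then:

(a) $K$ has a $(k,\alpha)$-minor.

(b) If $\alpha=1$ and $H\in K$, then $\dim_{\delta/256}(K)\ge k$.

### 4.1 Upper Bounds

*Theorem 3.6.* Take $\alpha=1$, $\delta=\epsilon\gamma^2/40$ and $k=\dim_{\delta/256}(K)+1$. Theorem 4.2(b) gives the hypothesis of Theorem 4.1.

*Theorem 3.5.* Take $\gamma=\epsilon=1/2$, $\delta=1/(320\alpha^2)$ and $k=\mu_\alpha(K)+1$. By Theorem 4.2(a), $K$ is $(q,\alpha,\delta/2)$-sketchable at every $H\succ0$, with $q=\tilde O(k\alpha^{12})$.

Every member of $(K+N)[H]$ is a member of $K[H]$ plus a multiple $tN\preceq H$. By (2.1), these multiples add at most $\sqrt{2/q}\,\langle H,Y\rangle\le\frac\delta2\langle H,Y\rangle$ to either expectation in Definition 2.1. So $K+N$ is $(q,\alpha,\delta)$-sketchable at every $H\succ0$. Theorem 4.1 gives quality $4\alpha^2$ with $\tilde O(k\alpha^{21})$ products.

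*Theorem 3.4.* For $\alpha=(h+1)^2$ we have $\mu_\alpha(K)\le h$. Apply the preceding bound and then conjugate gradients. The total is $\tilde O(h^{43})$ products. ∎

### 4.2 Lower Bounds

We use two facts, proved in Appendix A.

**Lemma 4.3.** Let $\Pi_+$ be a uniformly random rank-$\ell$ orthogonal projection in $\mathbb R^{2\ell}$, and let $\Pi_-=I-\Pi_+$. Let $X=a\Pi_++a'\Pi_-$ with $a>a'>0$. If an algorithm makes fewer than $\ell$ products with $X$ and outputs $M\succ0$, then $\kappa(X,M)\ge a/a'$ with probability at least $1/2$.

**Lemma 4.4.** Let $W=ZZ^\top$ for an $m\times m$ standard Gaussian matrix $Z$, with $m\ge100$, and fix a unit vector $b$. An algorithm making fewer than $\lfloor m/50\rfloor$ products solves $Wx=b$ with probability at most $0.3$.

A product with a member of $K$ might reveal much more than a product with its compression. A regularizer removes this extra information.

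**Lemma 4.5 (Decoupling).** Let $C$ be injective, and let $N\succeq0$ have kernel $\operatorname{range}(C)$. Extend $C$ to an invertible matrix $T$ with $T^\top NT=0\oplus I$. Let $\mathcal E$ be a finite set of symmetric matrices with $C^\top EC\succ0$. For large $\lambda$, every $E\in\mathcal E$ satisfies
$$0.9\,(C^\top EC\oplus\lambda I)\preceq T^\top(E+\lambda N)T\preceq1.1\,(C^\top EC\oplus\lambda I).$$

*Proof.* The difference $T^\top(E+\lambda N)T-(C^\top EC\oplus\lambda I)$ does not depend on $\lambda$, and its upper left block is zero. Multiplying it on both sides by $(C^\top EC\oplus\lambda I)^{-1/2}$ gives a matrix of norm $O(\lambda^{-1/2})$. ∎

Say that a cone *simulates* $\mathcal X(k,\alpha)$ if there are an invertible $T$ and a fixed, possibly empty, PD matrix $D$ with the following property. For every $X\in\mathcal X(k,\alpha)$, some member $M_X$ of the cone satisfies
$$\tfrac12(X\oplus D)\preceq T^\top M_XT\preceq X\oplus D.$$

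**Lemma 4.6.** Suppose a cone simulates $\mathcal X(k,\alpha)$. On its $\frac12$-instances, achieving quality less than $\alpha$ requires $\lfloor k/2\rfloor$ products. If $\alpha=k^2$, solving requires $ck-1$ products.

*Proof.* Change variables so that $T=I$. Then $B=X\oplus D$ and $H_0=2M_{\alpha I}$ form a $\frac12$-instance with $\Lambda=2\alpha$. A product with $B$ costs one product with $X$.

For preconditioning, take $X=\alpha\Pi_++\Pi_-$, padded with a $1$ if $k$ is odd. Passing to corresponding principal submatrices cannot increase $\kappa$, so Lemma 4.3 applies.

For solving, the matrix $W$ of Lemma 4.4 has spectrum in $[c_1/m,9m]$ with probability at least $0.9$ [SST06, Ver18]. Take $m=\lfloor\sqrt{c_1}k/3\rfloor$ and $X=(m/c_1)W\oplus I$, with the right-hand side supported on the first block. With probability at least $0.9$, $X\in\mathcal X(k,k^2)$. A valid solver therefore solves the system in $W$ with probability at least $0.6$, and Lemma 4.4 applies. If $m<100$, the bound is trivial for small $c$. ∎

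*Lower bounds in Theorems 3.4 and 3.5.* Let $C$ witness a $(k,\alpha)$-minor. Choose a finite subset of $\mathcal X(k,\alpha)$ that approximates every member spectrally within $1\pm0.01$, and let $\mathcal E\subseteq K$ consist of one preimage of each. Apply Lemma 4.5 with $N$ the orthogonal projection onto $\ker C^\top$. After rescaling, $K+N$ simulates $\mathcal X(k,\alpha)$. Now apply Lemma 4.6. ∎

*Lower bound in Theorem 3.6.* Let $\tau=5\sqrt\epsilon$. Change variables so that the witness for $\dim_\tau(K)$ is $H=I$. Keep $2\ell$ of the orthonormal columns of $C$, where $\ell=\lfloor\dim_\tau(K)/2\rfloor$. Draw $\Pi_\pm$ as in Lemma 4.3 inside the range of $C$, and set
$$B=a\Pi_++a^{-1}\Pi_-+(I-CC^\top),\qquad a^2=(1+\tau^2/24)/\gamma\ge2.$$

We show that this is a $\gamma$-instance. There is $M_1\in K[2I]$ whose compression to the range of $C$ is $I+\tau(\Pi_+-\Pi_-)$. Put $F=M_1-I$, so $\|F\|\le1$, and put $M=I+\frac\tau{12}F\in K$. For either sign, write $x=x_\pm+y_\pm$ with $x_\pm=\Pi_\pm x$. Then
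$$\left|x^\top Fx\mp\tau\|x_\pm\|^2\right|\le2\|x_\pm\|\|y_\pm\|+\|y_\pm\|^2\le\tfrac\tau2\|x_\pm\|^2+\tfrac3\tau\|y_\pm\|^2.$$
Since $a\ge\sqrt2$ and $\gamma a=(1+\tau^2/24)/a\le3/4$, it follows that
$$x^\top Mx\ge(1+\tau^2/24)\|x_+\|^2+\tfrac34\|y_+\|^2\ge\gamma a\,x^\top Bx,$$
$$x^\top Mx\le\|x_-\|^2+\tfrac54\|y_-\|^2\le a\,x^\top Bx.$$
Thus $\gamma B\preceq M/a\preceq B$, and we may take $H_0=aI$.

A valid output has quality at most $1/((1-\epsilon)\gamma)$. This is less than $a^2$, because $(1-\epsilon)(1+25\epsilon/24)>1$. By Lemma 4.3, at least $\ell$ products are needed. ∎

## 5 Building Spectral Approximations

We prove Theorem 4.1, first from a good starting point and then in general.

### 5.1 A Single Phase

Suppose we know $H\in K$ with $B\preceq H\preceq(4\alpha^2/\gamma)B$. Change variables so that $H=I$. Let $M^*\in K$ satisfy $\gamma B\preceq M^*\preceq B$, so that $M^*\in K[I]$. For $M\in K[I]$, define
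$$A_1(M)=M-\alpha B,\qquad A_2(M)=\gamma B-\alpha M.$$
Both have norm at most $\alpha$.

Fix a failure probability $\beta<1/2$. Set $\eta=\delta/\alpha^2$, $T=\lceil\alpha^2\delta^{-2}\ln(2n/\beta)\rceil$ and $R=\eta T\alpha$. Let $p$ be a Taylor polynomial of $e^{x/2}$, of degree $O(R)$, such that $|p(x)^2-e^x|\le(\delta/\alpha)e^x$ on $[-R,R]$.

**Algorithm 1.** For $t=0,\dots,T-1$:

1. For $j=1,2$, define implicitly $S_{j,t}=\eta\sum_{s<t}A_j(M_s)$ and $Y_j=p(S_{j,t})^2$.
2. Form each $\hat Y_j$ from $q$ fresh samples $p(S_{j,t})z$, with $z$ standard Gaussian.
3. Choose $M_t\in K[I]$ minimizing $\langle M,\alpha\hat Y_1-\hat Y_2\rangle$.

Return $\bar M/(\alpha(1+\epsilon/2))$, where $\bar M=\frac1T\sum_tM_t$.

Applying $S_{j,t}$ costs one product with $B$. The total is $O(qTR)=O(q(\alpha/\delta)^3\log^2(n/\beta))$ products.

**Lemma 5.1.** With probability at least $1-\beta$, the output $M$ satisfies $(1-\epsilon)\gamma\alpha^{-2}B\preceq M\preceq B$.

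*Proof.* Condition on the rounds before $t$, and write
$$\langle M_t,Y_1-\alpha Y_2\rangle=\langle M_t,\alpha\hat Y_1-\hat Y_2\rangle+\langle M_t,Y_1-\alpha\hat Y_1\rangle+\langle M_t,\hat Y_2-\alpha Y_2\rangle.$$
Replacing $M_t$ by $M^*$ can only increase the first term. Its expectation is therefore at most
$$\langle M^*,\alpha Y_1-Y_2\rangle\le\langle B,\alpha Y_1-\gamma Y_2\rangle.$$
Sketchability bounds the expectations of the other two terms. Rearranging gives
$$\mathbb E\sum_j\langle A_j(M_t),Y_j\rangle\le\delta(\operatorname{tr}Y_1+\operatorname{tr}Y_2).$$

Let $\Phi_t=\sum_j\operatorname{tr}\exp(S_{j,t})$. By the choice of $p$, the right side above is at most $2\delta\Phi_t$. Replacing each $Y_j$ by $\exp(S_{j,t})$ changes the left side by at most $\delta\Phi_t$. The Golden–Thompson inequality, with $e^x\le1+x+x^2$ for $|x|\le1$, now gives
$$\mathbb E\,\Phi_{t+1}\le(1+3\eta\delta+\eta^2\alpha^2)\Phi_t=(1+4\eta\delta)\Phi_t.$$

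Since $\Phi_0=2n$, Markov's inequality shows that $\Phi_T\le(2n/\beta)e^{4\eta\delta T}$ with probability at least $1-\beta$. On this event, for $j=1,2$,
$$A_j(\bar M)=S_{j,T}/(\eta T)\preceq5\delta I\preceq(\epsilon\gamma/2)B.$$
Hence $(1-\epsilon/2)\gamma\alpha^{-1}B\preceq\bar M\preceq\alpha(1+\epsilon/2)B$, which proves the lemma. ∎

### 5.2 Reduction to a Single Phase

*Proof of Theorem 4.1.* Let $J=\lceil\log_2\Lambda\rceil$. Put $B_j=B+2^{-j}H_0$ for $0\le j\le J$, and $B_{J+1}=B$. Each $B_j$ satisfies the promise with the same $\gamma$, because we may add the same multiple of $H_0$ to $M^*$. Moreover,
$$B_0\preceq2H_0\preceq2B_0,\qquad B_{j+1}\preceq B_j\preceq2B_{j+1}.$$

Run Algorithm 1 on $B_0$ with $H=2H_0$. If a phase returns $M$ for $B_j$, then $H=2\alpha^2M/\gamma$ satisfies $B_{j+1}\preceq H\preceq(4\alpha^2/\gamma)B_{j+1}$, so it can start the next phase. Take $\beta=1/(3J+6)$ and a union bound over the $J+2$ phases. ∎

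## 6 Building Minors

We prove Theorem 4.2. A convex set contains a body when its support function dominates that of the body in *every* direction. We therefore need a single random compression that works for all test matrices, including those of low rank.

### 6.1 A Uniform Bound for Random Compressions

**Lemma 6.1.** Let $\mathcal S$ be a nonempty compact set of symmetric matrices of norm at most $1$. Let $\rho\succeq0$ satisfy $\operatorname{tr}\rho\le1$ and $\|\rho\|\le1/r$, where $r\ge k$. Let $G$ have $k$ independent $\mathcal N(0,\rho)$ columns, and define
$$f_G(X)=\max_{E\in\mathcal S}\langle G^\top EG,X\rangle,\qquad w(X)=\mathbb Ef_G(X).$$
With positive probability, $\|G\|\le4$ and every symmetric $k\times k$ matrix $X$ satisfies
$$f_G(X)\ge w(X)-O\left(\sqrt{k\log(2r)/r}\right)\|X\|_*.$$

*Proof.* We have $\mathbb E\|G\|\le2$, so $\|G\|\le4$ with probability at least $1/2$. On this event $f_G$ is $16$-Lipschitz in the nuclear norm, while $w$ is $1$-Lipschitz. By homogeneity, assume $\|X\|_*=1$.

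*Discretization.* Put $\sigma=1/(kr)$ and $L=\ln(3/\sigma)$. Build a tree of orthonormal bases as follows. Given $u_1,\dots,u_{j-1}$, choose $u_j$ from a fixed $\sigma$-net of the unit sphere of their orthogonal complement. Each net has at most $e^{kL}$ points.

Every orthonormal basis is within operator distance $k\sigma$ of a basis in the tree. Indeed, we can move its vectors into place one at a time, using plane rotations that are within $\sigma$ of the identity and fix the vectors already placed.

Order the eigenvalues of $X$ by decreasing magnitude and round them toward zero to multiples of $\sigma$. There are at most $e^{kL}$ possible results. Thus $X$ is within nuclear distance $3/r$ of a matrix $\sum_i\lambda_iu_iu_i^\top$, with $u$ in the tree, $\lambda$ rounded, $\|\lambda\|_1\le1$ and $|\lambda_1|\ge\dots\ge|\lambda_k|$. It suffices to treat these matrices.

*Truncation.* Fix $(\lambda,u)$. The vectors $g_i=Gu_i$ are independent with law $\mathcal N(0,\rho)$. Let $\pi$ be the projection onto the Euclidean ball of radius $4$, and set
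$$\phi=\max_{E\in\mathcal S}\Big\langle E,\sum_i\lambda_i\pi(g_i)\pi(g_i)^\top\Big\rangle.$$
When $\|G\|\le4$, we have $\phi=f_G(X)$. Also
$$|\mathbb E\phi-w(X)|\le\mathbb E(\|g_1\|^2-16)_+\le\operatorname{Var}(\|g_1\|^2)/15\le1/r.$$

*Exposure in blocks.* For $b\ge0$, let $\phi_b$ be the conditional expectation of $\phi$ given the $g_i$ with $i<2^b$. Thus $\phi_0=\mathbb E\phi$, and $\phi_b=\phi$ once $2^b>k$.

The function $\phi$ is $8|\lambda_i|$-Lipschitz in $g_i$. Given the earlier blocks, $\phi_{b+1}-\phi_b$ is therefore a centered function of standard Gaussians with Lipschitz constant at most $8r^{-1/2}2^{b/2}|\lambda_{2^b}|$. With probability at least $1-\exp(-2^{b+2}kL)$,
$$\phi_{b+1}-\phi_b\ge-8\sqrt{8kL/r}\;2^b|\lambda_{2^b}|.\tag{6.1}$$

This increment depends on $(\lambda,u)$ only through $\lambda$ and the first $2^{b+1}-1$ basis vectors. There are at most $\exp(2^{b+1}kL)$ such choices. Hence (6.1) holds for all $b$ and all $(\lambda,u)$, except with probability $\sum_b\exp(-2^{b+1}kL)<1/4$.

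Finally, monotonicity gives $\sum_b2^b|\lambda_{2^b}|\le2\|\lambda\|_1\le2$. Summing (6.1) proves the lemma. ∎

### 6.2 Proof of Theorem 4.2

Choose $r=O(k(\alpha/\delta)^2\log(2k\alpha/\delta))$, with $r\ge k$, so that the error in Lemma 6.1 is at most $\frac{\delta}{16\alpha}\|X\|_*$. Let $q=\lceil16r(\alpha/\delta)^2\rceil$. Change variables so that $H=I$, and normalize a violating matrix $Y$ to have trace $1$.

*Removing large eigenvalues.* Let $\Pi$ project onto the eigenvectors of $Y$ with eigenvalue at most $1/r$. Its kernel has dimension at most $r$. Put
$$\rho=\Pi Y\Pi,\qquad\hat\rho=\Pi\hat Y\Pi,\qquad R=(\hat Y-Y)-(\hat\rho-\rho).$$
The matrix $R$ has rank at most $2r$, and $\|R\|_F\le\|\hat Y-Y\|_F$. By (2.1), $\mathbb E\|R\|_*\le2\sqrt{r/q}\le\delta/(2\alpha)$. Since $Y\succeq\rho$,
$$\hat Y-\alpha Y\preceq\hat\rho-\alpha\rho+R,\qquad Y-\alpha\hat Y\preceq\rho-\alpha\hat\rho-\alpha R.$$
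Write $\psi(A)=\max_{M\in K[I]}\langle M,A\rangle$. This function is convex, homogeneous, monotone and $1$-Lipschitz in the nuclear norm. The failure of sketchability therefore gives
$$\max\{\mathbb E\psi(\hat\rho-\alpha\rho),\ \mathbb E\psi(\rho-\alpha\hat\rho)\}\ge\delta/2.\tag{6.2}$$

*Passing to arbitrary tests.* Let $G$ be as in Lemma 6.1. Let $X$ have eigenvalues $\lambda_i$, and let $t_+$ and $t_-$ be the traces of its positive and negative parts. Then $GXG^\top$ has the law of $\sum_{i\le k}\lambda_ig_ig_i^\top$.

Apply Jensen's inequality twice. First replace the terms of one sign by their mean. Then average the remaining terms over the cyclic shifts of $q\ge k$ independent samples. This gives
$$\mathbb E\psi(GXG^\top)\ge\max\{\mathbb E\psi(t_+\hat\rho-t_-\rho),\ \mathbb E\psi(t_+\rho-t_-\hat\rho)\}.\tag{6.3}$$
By (6.2) and monotonicity, the right side is at least $t_+\delta/2$ whenever $t_-\le\alpha t_+$.

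*Part (a).* Apply Lemma 6.1 to $\mathcal S=K[I]$. We obtain $G$ such that $f_G(X)\ge t_+\delta/4$ whenever $t_-\le\alpha t_+$. Also $f_G\ge0$ everywhere, since $0\in\mathcal S$.

If $\frac\delta{4\alpha}I\preceq A\preceq\frac\delta4I$, then for every $X$,
$$\langle A,X\rangle\le\tfrac\delta4(t_+-t_-/\alpha)\le f_G(X).$$
By separation, $A$ lies in the compact convex set $G^\top K[I]\,G$. Rescaling gives a $(k,\alpha)$-minor.

*Part (b).* Now $\alpha=1$ and $I\in K$. If $t_->t_+$, write $t_+=t_--(t_--t_+)$ in (6.3) and use the Lipschitz bound. The right side is then at least $t_-\delta/2-(t_--t_+)\operatorname{tr}\rho$. So in all cases
$$\mathbb E\psi(GXG^\top)+|\operatorname{tr}X|\operatorname{tr}\rho\ge\tfrac\delta2\max(t_+,t_-)\ge\tfrac\delta4\|X\|_*.$$

Apply Lemma 6.1 to $\mathcal S=\{(M+sI)/2:M\in K[I],\ |s|\le1\}$. Since $\mathbb E|\operatorname{tr}GXG^\top|\ge|\operatorname{tr}X|\operatorname{tr}\rho$, this set has $w(X)\ge\frac\delta8\|X\|_*$. We obtain $G$ with $\|G\|\le4$ and $f_G(X)\ge\frac\delta{16}\|X\|_*$ for all $X$.

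By separation, $G^\top\mathcal SG$ contains the operator norm ball of radius $\delta/16$ about zero. In particular, $G$ is injective. For $C=G(G^\top G)^{-1/2}$, we have $C^\top C=I$, and $C^\top\mathcal SC$ contains the ball of radius $\delta/256$. Since $I+\mathcal S\subseteq K[2I]$, this proves (b). ∎

## A Random Matrix Facts

*Proof of Lemma 4.3.* Products with $X$ are equivalent to products with $\Sigma=\Pi_+-\Pi_-$. After $t$ products, the algorithm knows $\Sigma$ on an invariant subspace of dimension $2t$. On the orthogonal complement $V$, the conditional law of $\Sigma$ is uniform among symmetric orthogonal matrices of trace zero.

To see this by induction, take the next query $v$ in $V$ without loss of generality. Almost surely, $v$ and $\Sigma v$ span an invariant plane with eigenvalues $\pm1$. The conditional law is invariant under all orthogonal maps of $V$ that fix this plane pointwise.

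For $t<\ell$, the space $V$ is nonzero, and negating $\Sigma$ on $V$ preserves the conditional law. So with probability at least $1/2$, the trace of $M$ on the $+1$ eigenspace in $V$ is at most its trace on the $-1$ eigenspace in $V$. These spaces have equal dimension, so they contain unit vectors $u_\pm$ with $u_+^\top Mu_+\le u_-^\top Mu_-$. These two vectors show that $\kappa(X,M)\ge a/a'$. ∎

*Proof of Lemma 4.4.* We use the Schur complement argument of [BHSW20]. Count the output as one more query, so there are $t=\lfloor m/50\rfloor$ queries. We may assume they are orthonormal. Let $V_j$ be the span of the first $j$.

For $y\in V_j^\perp$, maximizing $2b^\top x-x^\top Wx$ over $x\in y+V_j$ gives
$$e_j+2r_j^\top y-y^\top W_jy,$$
where $W_j$ is the Schur complement. The history determines $e_j$ and $r_j$, and the next query $v$ reveals exactly $W_jv$.

Inductively, given the history, $W_j$ is a square Wishart matrix of order $d=m-j$. By rotation invariance and the Bartlett decomposition, $W_jv=av+\sqrt a\,z$. Here $a\sim\chi_d^2$, the vector $z$ is standard Gaussian in $V_{j+1}^\perp$, the matrix $W_{j+1}$ is square Wishart, and the three are independent. With $s=\langle r_j,v\rangle$,
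$$e_{j+1}=e_j+s^2/a,\qquad r_{j+1}=r_j-sv-sz/\sqrt a.$$

We have $\mathbb E[1/a]=1/(d-2)$, $e_0=0$ and $\|r_0\|=1$. Induction gives $\mathbb E\|r_j\|^2\le(m-1)/(m-j-1)$, and hence
$$\mathbb Ee_t\le\sum_{j<t}\frac{m-1}{(m-j-1)(m-j-2)}=\frac t{m-t-1}<0.021.$$
Success requires $e_t\ge\frac34b^\top W^{-1}b$. The variable $b^\top W^{-1}b$ has law $1/\chi_1^2$, so it exceeds $1/9$ with probability at least $0.99$. Markov's inequality bounds the success probability by $12(0.021)+0.01<0.3$. ∎

## B Cones with Small Descriptions

Corollary 3.8 follows from Theorems 3.5 and 3.6 and the next lemma. The lemma bounds $\dim_\tau(K)$ directly, and it bounds $\mu_2(K)$ by taking $\tau=1/3$ and rescaling. Its proof adapts the hypercontractive argument of [Faw21, SP21].

**Lemma B.1.** Suppose $K$ has an $(r,d)$-lift and $C^\top KC$ contains all symmetric $k\times k$ matrices $X$ with $\|X-I\|\le\tau$, where $\tau\le1$. Then $k=O(\tau^{-2}r^2\log^3(2dr))$.

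*Proof.* Let $Z$ be symmetric with zero diagonal and independent random signs above it. For an absolute constant $a_0$, we have $\|Z\|\le a_0\sqrt k$ with probability at least $1/2$. Put $X(Z)=I+\tau Z/(a_0\sqrt k)$ on this event, and $X(Z)=I$ otherwise. For uniform $g\in\{\pm1\}^k$, define
$$F(Z,g)=g^\top X(Z)g/k,\qquad\chi(Z,g)=\sum_{u<v}Z_{uv}g_ug_v.$$
Then $0\le F\le2$, $\mathbb E_gF=1$, and $\mathbb E[F\chi]\ge\tau(k-1)/(2a_0\sqrt k)$.

By passing to a face, we may assume that the linear section in the lift meets the interior of the product cone. Conic duality [GPT13] then gives
$$F(Z,g)=\sum_{i\le d}\langle a_i(Z),b_i(g)\rangle,$$
with PSD blocks of order at most $r$. Restrict each block to the range of $\mathbb Eb_i$, and change basis so that $\mathbb Eb_i=I$ and $\mathbb Ea_i=\operatorname{diag}(\sigma_{ip})$. Discard the coordinates with $\sigma_{ip}=0$.

Averaging over $g$ gives $\sum_i\operatorname{tr}a_i(Z)=1$. Averaging over $Z$ gives $\sigma_{ip}(b_i(g))_{pp}\le2$. So the entries $a=(a_i)_{pq}$ and $b=(b_i)_{pq}$ satisfy, with $m=\sqrt{\sigma_{ip}\sigma_{iq}}$,
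$$\|a\|_1\le m,\qquad\|a\|_\infty\le1,\qquad\|b\|_1\le1,\qquad\|b\|_\infty\le2/m.$$

For $s\ge2$, hypercontractivity [OD14] bounds the $L^2$ norm of the degree-$j$ part of a function $f$ by $s^{j/2}\|f\|_1^{1-1/s}\|f\|_\infty^{1/s}$. The expectation $\mathbb E[ab\chi]$ is the inner product of the degree-one coefficients of $a$ with the degree-two coefficients of $b$. It is therefore at most $2s^{3/2}m^{1-2/s}$.

There are at most $dr^2$ entries, and their values of $m$ sum to at most $r$. Hölder's inequality with $s=4+\ln(dr^2)$ gives $\mathbb E[F\chi]=O(r\log^{3/2}(2dr))$. Comparing the two bounds proves the lemma. ∎

## C Perturbed Sparse Matrices

*Proof of Corollary 3.9.* For the upper bound, perform Cholesky elimination in an order of width $w$. This writes every $M\in K_G$ as a sum of PSD matrices supported on $n$ fixed sets, each of size at most $w+1$.

Let $\xi$ be the largest relative spectral error of $\hat Y$ on these sets. Standard Gaussian covariance bounds [Ver18] give $\mathbb E\xi\le\delta$ for $q=O((w+\log(2n))/\delta^2)$. For $M\in K_G[H]$ we have $|\langle M,\hat Y-Y\rangle|\le\xi\langle H,Y\rangle$. Apply Theorem 4.1 with $\alpha=1$ and $\gamma=\epsilon=1/2$.

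For the lower bound, let $k=\lfloor g/3\rfloor$. We use the familiar planar crossover built from three additions. At each site $(i,j)\in[k]^2$, place a wheel with hub $z$ and rim $a,b,a',b'$, at the left, top, right and bottom respectively. Join $a'_{ij}$ to $a_{i,j+1}$ and $b'_{ij}$ to $b_{i+1,j}$. The resulting graph $P$ is a graph minor of the $3k\times3k$ grid, and hence of $G$.

Treat vertices as variables and impose the following equations:

- At each site, $z=a+b$, $z=b+a'$ and $z=a+b'$.
- The endpoints of each joining edge are equal.
- For each $i$, $a_{ii}=b_{ii}$.

Each equation involves a clique of $P$, so the sum of the squared residuals is a form $N_1\succeq0$ with pattern $P$. Its kernel is parametrized by $x\in\mathbb R^k$, with $a_{ij}=x_i$ and $b_{ij}=x_j$. The form $\sum_{i,j}X_{ij}a_{ij}b_{ij}$ has pattern $P$ and restricts to $x^\top Xx$ on this kernel. Apply Lemma 4.5 to these forms, with $X$ ranging over a finite $1\pm0.01$ net of $\mathcal X(k,k^2)$. This gives finitely many PD matrices with pattern $P$.

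Next, let the columns of $C$ be the indicator vectors of the branch sets of $P$ in $G$. Let $N_2$ be the sum of $(x_u-x_v)^2$ over edges inside branch sets and of $x_u^2$ over unused vertices. Its kernel is $\operatorname{range}(C)$. Every symmetric matrix with pattern $P$ equals $C^\top EC$ for some $E$ with pattern $G$. A second application of Lemma 4.5 produces members of $K_G$.

Since $(0.9/1.1)^2(0.99/1.01)>1/2$, the cone $K_G$ simulates $\mathcal X(k,k^2)$. Lemma 4.6 finishes the proof. ∎

## D Exact Systems

*Proof of Theorem 3.7.* The cone stores small sketches of its own blocks in an auxiliary block of small norm.

Let $q$ be large, $m=32q^4$ and $\nu=m^2$. Let $Z_1,\dots,Z_R\in\{\pm m^{-1/2}\}^{\nu\times m}$ enumerate a sample space with four-wise independent uniform entries, where $R=q^{O(1)}$. For $\nu\times\nu$ matrices $X_1,\dots,X_R$, let $\Psi$ be the $R\nu\times R$ matrix whose $r$th column lists the entries of $Z_r^\top X_lZ_r$ for all $l$. Let $K$ consist of the matrices
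$$B=tI+\left[X_1\oplus\dots\oplus X_R\oplus\xi\begin{pmatrix}0&\Psi\\\Psi^\top&0\end{pmatrix}\right],\qquad X_l\succeq0,\quad\operatorname{tr}X_l\le q^2t.$$
Here $\xi>0$ is fixed and small enough that $\xi\|\Psi\|\le t/2$ always holds. This is a cone of order $n\le3R\nu=q^{O(1)}$.

*Solving.* Choose $r$ at random. One product with a basis vector reveals $t$ and all the matrices $Z_r^\top X_lZ_r$. Scale so that $t=1$. The last block of $B$ has condition number at most $3$, so consider another block $I+X$.

Write $Z=Z_r$, $S=Z^\top XZ$ and $X'=X^{1/2}ZZ^\top X^{1/2}$. Four-wise independence gives $\mathbb E\|X'-X\|_F^2\le2q^4/m=1/16$. So $\|X'-X\|\le1/2$ with probability at least $3/4$.

We have $(I+X)^{-1}b=b-X^{1/2}u^*$, where $u^*=(I+X)^{-1}X^{1/2}b$. When $\|X'-X\|\le1/2$, the iteration
$$u\leftarrow u+(I+X')^{-1}\left(X^{1/2}b-(I+X)u\right)$$
at least halves $\|u-u^*\|$ at each step. Writing $u=X^{1/2}y$, the Woodbury identity turns it into
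$$v=b-y-Xy,\qquad y\leftarrow y+v-Z(I+S)^{-1}Z^\top Xv.$$
Each step costs two products, for all blocks simultaneously. Starting from $y=0$, after $O(\log n)$ steps the vector $b-Xy$ has any prescribed inverse-polynomial relative error. Repeat for $O(\log n)$ independent choices of $r$, and keep the answer with the smallest residual in each block. The total is $O(\log^2n)$ products.

*Preconditioning.* There are $2^{\Omega(q\nu)}$ rank-$q$ orthogonal projections in $\mathbb R^\nu$ at pairwise operator distance at least $c_2$ [Sza82]. Draw $P_1,\dots,P_R$ independently and uniformly from this family. Take $t=1$ and
$$X_l=\tfrac q2P_l+\nu^{-1}I+\nu^{-2}\Gamma_l,$$
where the $\Gamma_l$ are independent standard Gaussian vectors in the space of symmetric matrices. With probability $1-o(1)$, $B\in K$ and each $I+X_l$ lies between $I+\frac q2P_l$ and twice this matrix. We may take $H_0=(1+q^2)I$.

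For distinct $P,P'$ in the family, each has a unit vector in its kernel on which the other has norm at least $c_2$. Hence $\kappa(I+\frac q2P,I+\frac q2P')\ge(c_2^2q/2)^2$. A preconditioner of quality less than $c_2^2q/4$ therefore identifies every $P_l$.

Each product gives at most $n$ linear measurements of $(X_1,\dots,X_R)$. Orthonormalize these measurements as they are chosen. Given the $P_l$ and the history, each new answer is Gaussian with variance $\nu^{-4}$ and mean of magnitude $n^{O(1)}$. It thus conveys $O(\log n)$ bits about the $P_l$. By Fano's inequality, identifying them takes
$$\Omega\left(\frac{Rq\nu}{n\log n}\right)=\Omega(q/\log n)$$
products. Since $q=n^{\Omega(1)}$, the theorem follows. ∎
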